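# Extensive monotone quantum divergences that agree up to any prescribed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haapasalo has shown that the extensive (tensor-additive) monotone divergences of finite-dimensional quantum states with equal supports are barycentres over a test spectrum, whose non-derivation elements are extreme. We show that no bounded dimension suffices to tell the elements of this spectrum apart. Fix an order $0<\alpha<\infty$ and a generic pair of full-rank states of dimension $N\ge2$. We construct two quantum Rényi relative entropies of order $\alpha$ in the test spectrum which differ on this pair, but coincide on all pairs of smaller dimension and on their direct sums and tensor products. For $\alpha\neq1$ both are extreme. More generally, each such order carries a family indexed by binary sequences in which every new dimension reveals exactly one more digit. It follows that converting $m$ copies of a generic pair exactly into experiments assembled from lower-dimensional pairs, and back, has a cost linear in $m$, even with full-rank catalysts. The examples come from two monotone tensor-multiplicative means of three matrices which agree below dimension $N$ but not in dimension $N$.

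## 1. Introduction

A binary quantum experiment is a pair $x=(\rho,\sigma)$ of density operators. In this work the two operators are always finite-dimensional and of full rank. We write $x\succeq y$ when a single channel takes the states of $x$ to those of $y$. A *divergence*, also called a relative entropy in this bivariate setting, is a real function of experiments such that
$$
x\succeq y\ \Rightarrow\ D(x)\ge D(y),\qquad D(x\otimes y)=D(x)+D(y).
$$
These two properties are monotonicity and extensivity.

Mu, Pomatto, Strack and Tamuz [15] proved that the classical divergences are the mixtures of Rényi relative entropies. Building on a Vergleichsstellensatz of Fritz [9], Haapasalo [11] extended this to a class of preordered semirings which includes the semiring $Q^d$ of $d$-tuples of positive matrices with a common support. Every quantum divergence is a barycentre over the *test spectrum*, which consists of logarithms of monotone homomorphisms and of monotone derivations [11, Theorem 7]. The elements of the first kind are extreme [11, Theorem 14], so none of them is a mixture of the others. Roy [17] has since shown that, at a fixed order $\alpha\ne1$, the representing measure is unique and the extreme divergences are the limits of a complex interpolation construction.

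All these results regard a divergence as a function on the experiments of every dimension at once. One may hope to improve them by bounding the dimension: is there an $n$ such that the values in dimensions at most $n$ determine the divergence, and with it the representing measure?

A classical pair is a direct sum of one-dimensional pairs, so an element of the classical test spectrum is determined in dimension one. The Petz and sandwiched Rényi relative entropies already differ on qubits, as do the Umegaki and Belavkin–Staszewski relative entropies. Qubits do not suffice in general, however. Roy [17, Section 6] constructs divergences that separate a qutrit experiment from its transpose. Since every qubit experiment is unitarily equivalent to its transpose, such a divergence and its composition with transposition agree on qubits. This is the closest earlier result. It rests on a symmetry special to dimension two, and we know of no earlier result excluding the possibility that dimension three determines every divergence.

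We show that no $n$ works. Call an experiment of dimension $N\geq2$ *generic* if conjugation by its two states acts irreducibly on the traceless matrices. Almost every experiment is generic, and so is almost every real one. Our main result, Theorem 16, has the following consequence.

> For every $\alpha\in(0,\infty)$ and every generic experiment $x$ of dimension $N$, the test spectrum contains, up to a common normalization, two extensions $D,D'$ of the classical Rényi relative entropy of order $\alpha$ with $D(x)\neq D'(x)$, although $D=D'$ on the whole subsemiring generated by the pairs of dimension less than $N$.

The theorem treats all dimensions simultaneously. It gives a family $D_b$, indexed by binary sequences $b=(b_2,b_3,\ldots)$, such that $D_b$ and $D_{b'}$ agree in dimensions at most $N$ exactly when $b_k=b_k'$ for all $k\le N$. The range of orders cannot be enlarged, because the quantum extension is unique at $\alpha=0$ and $\alpha=\infty$ (see [17, Section 1]).

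As an application, Corollary 17 shows that the pairs of bounded dimension do not generate all experiments reversibly under exact asymptotic conversion. This is a counterpart, for quantum experiments, of the question of reversible generating sets for entanglement raised in [3].

Agreement in even one dimension imposes infinitely many conditions, so the examples do not follow from counting parameters. Polynomial identities such as that of Amitsur and Levitzki [1] vanish in low dimensions, but they give no control over monotonicity. We construct instead an identity between monotone matrix means, in three steps.

1. The spectral factor of a piecewise constant matrix weight solves a Fuchsian differential equation. This gives a curve of order-preserving vector fields which, in dimension $n$, satisfies a scalar differential equation of order at most $n^2$. In larger dimensions the monodromy generically rules out such an equation.
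2. The coefficients of that equation depend on the matrices. A determinant eliminates them, and we prove that the resulting constant-coefficient equation passes, in a higher power, to the zeros of the vector fields.
3. Integration by parts gives a signed measure on matrix means which is invisible in dimension $n$. Karcher means formed from its positive and negative parts give the identity.

Several ingredients are known. Interpolation of matrix weights goes back to [20, 12, 6]. Its use for multiplicative means and additive divergences, including an infinitesimal version, appears in [17]. Divergences built from matrix means appear in [4, 14], and the passage from constant jumps to a Fuchsian equation is classical [16]. Step 2 is modelled on the hypergeometric equations satisfied by the roots of a polynomial [18], and on the failure of the Cramér–Wold theorem for directions lying in an algebraic hypersurface [7].

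Section 2 fixes definitions and recalls spectral factorization. Section 3 constructs the means. Section 4 turns them into divergences and proves the main theorem.

## 2. Background

We use the following notation.

- $\mathbb M_N$, $\mathbb H_N$, $\mathbb P_N$ and $\mathfrak{sl}_N$ denote the complex, Hermitian, positive definite and traceless complex $N\times N$ matrices. The identity matrix is $I$.
- Inner products are linear in the second argument.
- Direct sums and tensor products of tuples are taken entrywise.
- For $Z,B\in\mathbb P_N$ and $s\in\mathbb R$,
$$
Z\#_sB=Z^{1/2}\big(Z^{-1/2}BZ^{-1/2}\big)^sZ^{1/2},\qquad
\operatorname{Log}_ZB=Z^{1/2}\log\big(Z^{-1/2}BZ^{-1/2}\big)Z^{1/2}.
$$
Thus $\operatorname{Log}_ZB$ is the derivative of $Z\#_sB$ at $s=0$.

### 2.1. The test spectrum at a fixed order

After restriction to the common support, a non-zero element of the semiring $Q^2$ of [11] is a pair in $\mathbb P_N^2$, taken up to unitary equivalence. We call $N$ its dimension. The operations are $\oplus$ and $\otimes$, the preorder is $\succeq$, and the experiments are the pairs with unit traces. Let $Q^2_{\le n}$ be the subsemiring generated by the pairs of dimension at most $n$. It contains experiments of arbitrarily large dimension.

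**Definition 1.** For $\alpha\in(0,\infty)$, let $\hat{\mathfrak D}_\alpha$ be the set of monotone functions $D$ on $Q^2\setminus\{0\}$ of the following form.

- If $\alpha\ne1$, then $D=\frac1{\alpha-1}\log\Phi$. Here $\Phi>0$ is additive under $\oplus$ and multiplicative under $\otimes$, and $\Phi(a,b)=a^\alpha b^{1-\alpha}$ in dimension one.
- If $\alpha=1$, then $D(\rho,\sigma)=\Delta(\rho,\sigma)/\operatorname{tr}\rho$. Here $\Delta$ is additive under $\oplus$, $\Delta(a,b)=a\log(a/b)$ in dimension one, and
$$
\Delta(\rho\otimes\rho',\sigma\otimes\sigma')=\Delta(\rho,\sigma)\operatorname{tr}\rho'+\Delta(\rho',\sigma')\operatorname{tr}\rho .
$$

On commuting experiments every such $D$ is the classical Rényi relative entropy $D_\alpha$. Fix a commuting experiment $u$ whose two states differ. It is a power universal by [11, Lemma 16], and $D/D_\alpha(u)$ belongs to the test spectrum of [11]. For $\alpha\ne1$ it is therefore an extreme point of the divergences normalized at $u$ [11, Theorem 14].

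**Definition 2.** Let $N\ge2$. A pair $(\gamma_1,\gamma_2)$ of invertible $N\times N$ matrices is *generic* if $\{0\}$ and $\mathfrak{sl}_N$ are the only subspaces of $\mathfrak{sl}_N$ invariant under both maps $X\mapsto\gamma_jX\gamma_j^{-1}$.

**Lemma 3.** *Genericity is an open condition. In each dimension $N\geq2$, almost every experiment and almost every real experiment is generic.*

*Proof.* By Burnside's theorem, a pair is generic exactly when the products of the two conjugations span the endomorphisms of $\mathfrak{sl}_N$. This condition is Zariski open and is unaffected by rescaling. It therefore suffices to find one generic pair of real positive definite matrices.

Take $\log\rho=\operatorname{diag}(2,4,\ldots,2^N)$ and $\log\sigma=\sum_j(e_{j,j+1}+e_{j+1,j})$, where $e_{j,k}$ are the matrix units. A subspace invariant under the two conjugations is invariant under their logarithms $[\log\rho,\cdot\,]$ and $[\log\sigma,\cdot\,]$. The matrix units occurring in $\log\sigma$ are eigenvectors of $[\log\rho,\cdot\,]$ with distinct eigenvalues. Hence they lie in the Lie algebra generated by $\log\rho$ and $\log\sigma$, which therefore contains $\mathfrak{sl}_N$. The subspace is thus an ideal of the simple Lie algebra $\mathfrak{sl}_N$. ∎

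### 2.2. Spectral factors

We use the matrix factorization theorem of Wiener–Masani and Helson–Lowdenslager [20, 12] in the following form.

**Theorem 4.** *Let $W:\mathbb R\to\mathbb P_N$ be measurable, with $W$ and $W^{-1}$ bounded. There is a holomorphic function $F$ on the upper half-plane, with $F$ and $F^{-1}$ bounded, whose boundary values satisfy $F^*F=W$ almost everywhere. It is unique up to a constant unitary factor on the left.*

Hence $S_z(W):=F(z)^*F(z)$ is well defined for $\operatorname{Im}z>0$.

**Lemma 5.** *The map $S_z$ preserves direct sums and tensor products. If $\Lambda$ is completely positive and $\Lambda(W)\le\tilde W$ pointwise, then $\Lambda(S_z(W))\le S_z(\tilde W)$.*

*Proof.* Direct sums and tensor products of factors are factors. Write $\Lambda(X)=\sum_jB_j^*XB_j$. The block column $(FB_j\tilde F^{-1})_j$ is bounded and holomorphic, and it is a contraction almost everywhere on the boundary. It is then a contraction at $z$, which is the claimed inequality. ∎

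For example, let $W=Z$ on $(0,\infty)$ and $W=B$ on $(-\infty,0)$. A factor is
$$
F(z)=\big(Z^{-1/2}BZ^{-1/2}\big)^{(\log z)/(2\pi i)}Z^{1/2},
$$
so $S_z(W)=Z\#_sB$ at $z=e^{i\pi s}$, $0<s<1$. Lemma 5 thus includes the corresponding familiar properties of the weighted geometric mean.

## 3. Matrix means that agree in low dimensions

### 3.1. Means as zeros of monotone fields

We write $A=(A_1,A_2,A_3)$ for a triple of positive definite matrices. The completely positive maps below may change the dimension.

**Definition 6.** A *mean* is a sequence of real-analytic maps $M:\mathbb P_N^3\to\mathbb P_N$, $N\geq1$, with the following properties.

- **(M1)** $M(A\oplus\tilde A)=M(A)\oplus M(\tilde A)$ and $M(A\otimes\tilde A)=M(A)\otimes M(\tilde A)$.
- **(M2)** If $\Lambda$ is completely positive and $\Lambda(A_j)\le\tilde A_j$ for all $j$, then $\Lambda(M(A))\le M(\tilde A)$.
- **(M3)** In dimension one, $M(a)=a_1^{w_1}a_2^{w_2}a_3^{w_3}$ for a probability vector $w$, whose entries are the *weights* of $M$.

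A mean is unitarily covariant, monotone and homogeneous of degree one. Applying (M2) to the map that adds two diagonal blocks shows that it is superadditive, and hence jointly concave. The coordinates $A\mapsto A_j$ are means. If $M$ and $\tilde M$ are means, so is $M\#_s\tilde M$ for $0\le s\le1$.

The Karcher mean is defined as the zero of a vector field [13]. We need the same construction for other order-preserving fields. Condition (V2) below is a version of the usual criterion for a flow to preserve order; see [10].

**Definition 7.** A *monotone field* is a sequence of real-analytic maps $V:\mathbb P_N\times\mathbb P_N^3\to\mathbb H_N$ with the following properties.

- **(V1)** $V$ preserves direct sums, and
$$
V(Z\otimes\tilde Z;A\otimes\tilde A)=V(Z;A)\otimes\tilde Z+Z\otimes V(\tilde Z;\tilde A).
$$
- **(V2)** Suppose that $\Lambda$ is completely positive, $\Lambda(A_j)\le\tilde A_j$ for all $j$, $\Lambda(Z)\le\tilde Z$, and $(\tilde Z-\Lambda(Z))v=0$. Then
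$$
\langle v,\Lambda(V(Z;A))v\rangle\le\langle v,V(\tilde Z;\tilde A)v\rangle .
$$
- **(V3)** In dimension one, $V(z;a)=z\sum_jc_j\log(a_j/z)$, where $c_j\ge0$ and $c:=\sum_jc_j>0$.

**Lemma 8.** *Let $V$ be a monotone field. For each $A$, the equation $V(Z;A)=0$ has a unique solution $Z=M(A)$, and $M$ is a mean with weights $c_j/c$. At this solution the derivative $J=\partial_ZV$ is invertible, and $JZ=-cZ$.*

*Proof.* Tensoring with the one-dimensional data $(\lambda;1,1,1)$ gives
$$
V(\lambda Z;A)=\lambda V(Z;A)-c\lambda(\log\lambda)Z. \tag{1}
$$
In particular $JZ=-cZ$ at a zero.

We first compare zeros. Suppose that $V(Z;A)=0$, $V(\tilde Z;\tilde A)=0$ and $\Lambda(A_j)\le\tilde A_j$. Let $\lambda$ be the least number with $\Lambda(Z)\le\lambda\tilde Z$, and let $v\neq0$ lie in the kernel of $\lambda\tilde Z-\Lambda(Z)$. If $\lambda>1$, then (V2) and (1) give
$$
0\le\langle v,V(\lambda\tilde Z;\tilde A)v\rangle=-c\lambda(\log\lambda)\langle v,\tilde Zv\rangle<0 .
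$$
Hence $\Lambda(Z)\le\tilde Z$. This proves uniqueness, and it will prove (M2) once zeros are known to exist.

Next suppose that $JH=0$ for some Hermitian $H\ne0$. After a change of sign, the largest eigenvalue $\lambda$ of $Z^{-1/2}HZ^{-1/2}$ is positive. The matrix $\tilde H=\lambda Z-H\ge0$ has a null vector $v\ne0$. Apply (V2) with $\Lambda=\mathrm{id}$, $\tilde A=A$ and $\tilde Z=Z+\varepsilon\tilde H$. Letting $\varepsilon\downarrow0$ gives $\langle v,(J\tilde H)v\rangle\ge0$. This contradicts $J\tilde H=-c\lambda Z$, so $J$ is invertible.

By the implicit function theorem, the set of $A\in\mathbb P_N^3$ admitting a zero is open, and the zero is real-analytic there. The triple $(\lambda I,\lambda I,\lambda I)$ has the zero $\lambda I$. Comparison with such triples shows that $\lambda^{-1}I\le A_j\le\lambda I$ for all $j$ forces $\lambda^{-1}I\le Z\le\lambda I$. The set is therefore also closed, and equals $\mathbb P_N^3$. Finally, (M1) and (M3) follow from (V1), (V3) and uniqueness. ∎

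Since the zero is unique and non-degenerate, the implicit function theorem also governs its dependence on parameters of the field. We use this without further comment.

**Example 9.** Let $G_s(Z;A)$, for small $s\ge0$, preserve direct sums and tensor products and satisfy (M2) in all four matrix arguments. Suppose that $G_0(Z;A)=Z$ and that the derivative $V$ at $s=0$ exists. The product rule gives (V1). In the situation of (V2), the function
$$
s\mapsto\big\langle v,\big(G_s(\tilde Z;\tilde A)-\Lambda(G_s(Z;A))\big)v\big\rangle
$$
is non-negative and vanishes at $s=0$. Its derivative there is non-negative, which is (V2).

Taking $G_s=Z\#_sM(A)$ shows that $\operatorname{Log}_ZM(A)$ is a monotone field for every mean $M$, with $c_j=w_j$. Positive combinations of monotone fields are monotone fields. So are integrals of jointly real-analytic families of them against non-zero finite positive measures of compact support.

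### 3.2. Boundary fields and their differential equations

Given $Z,A_1,A_2\in\mathbb P_N$, consider the weight
$$
W=A_1\ \text{on }(-\infty,0),\qquad W=Z\ \text{on }(0,1),\qquad W=A_2\ \text{on }(1,\infty),
$$
and let $F$ be its spectral factor. Across an interval on which $W$ has the constant value $W_0$, we continue $F$ to the lower half-plane by
$$
F(z)=\big(F(\bar z)^*\big)^{-1}W_0. \tag{2}
$$
The two functions are bounded and their boundary values agree almost everywhere on the interval. The continuation is therefore holomorphic, by Morera's theorem. For $0<t<1$ we define
$$
V_t(Z;A)=\frac{\partial}{\partial s}S_{t+is}(W)\Big|_{s=0},\qquad Y=F^{-1}F'.
$$
Differentiating $F(t)^*F(t)=Z$ gives $(F')^*F=-F^*F'$ on $(0,1)$. Consequently
$$
V_t(Z;A)=2i\,Z\,Y(t). \tag{3}
$$

**Lemma 10.** *Each $V_t$ is a monotone field, and $V_t(Z;A)$ is jointly real-analytic in $(t,Z,A)$.*

*Proof.* Lemma 5 and Example 9 give (V1) and (V2). In dimension one, $\log S_z(W)$ is the Poisson integral of $\log W$. This gives (V3) with $c_1=1/(\pi t)$, $c_2=1/(\pi(1-t))$ and $c_3=0$.

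For analyticity, pass to the unit disc by a Möbius map, and let $\Gamma\subset\mathbb T$ be the image of $(0,1)$. Let $P_+$ be the projection onto the matrix-valued Hardy space $H^2$. The Toeplitz operator $T_WG=P_+(WG)$ is positive and invertible, and it depends linearly on $(Z,A_1,A_2)$. Thus $G=T_W^{-1}I\in H^2$ depends holomorphically on these matrices in a complex neighbourhood of $\mathbb P_N^3$. The identity $ZG=I+P_+((Z-W)G)$ reads
$$
ZG(\zeta)=I+\int_{\mathbb T\setminus\Gamma}\frac{(Z-W(\eta))G(\eta)}{1-\bar\eta\zeta}\,\frac{|d\eta|}{2\pi}.
$$
It continues $G$ across $\Gamma$, jointly holomorphically in $\zeta$ and the matrices.

For positive definite data we have $G=F^{-1}(F(0)^*)^{-1}$, and hence
$$
S_\zeta(W)^{-1}=G(\zeta)G(0)^{-1}G(\zeta)^*.
$$
The right-hand side is jointly real-analytic near $\Gamma$ and equals $Z^{-1}$ on $\Gamma$. The claim follows. ∎

From now on fix $n\ge1$, and put $r=n^2$ and $q(t)=t(1-t)$. Let $L_1,\ldots,L_m$ enumerate the linearly independent differential operators
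$$
t^a\,q(t)^{k+1}\frac{d^k}{dt^k},\qquad 0\le k\le r,\quad 0\le a\le r^2+r .
$$
Their number is $m=(r+1)(r^2+r+1)$. The next lemma is where the dimension enters.

**Lemma 11.**

*(a) If $Z,A_1,A_2\in\mathbb P_n$, then the functions $L_1Y,\ldots,L_mY$ are linearly dependent over $\mathbb C$.*

*(b) Let $Z,A_1,A_2\in\mathbb P_N$ with $N>n$, and suppose that $(Z^{-1}A_1,Z^{-1}A_2)$ is generic. Let $\omega\neq0$ be a linear functional on $\mathbb M_N$ with $\omega(I)=0$. Then $\omega(L_1Y),\ldots,\omega(L_mY)$ are linearly independent on every open subinterval of $(0,1)$.*

*(c) If $Z,A_1,A_2$ are as in (b) and $\det Z\ne\det A_1$, then the matrices $V_t(Z;A)$, with $t$ in any open subinterval of $(0,1)$, span $\mathbb H_N$.*

*Proof.* (a) The function $R=F'F^{-1}$ is unchanged when $F$ is multiplied on the right by an invertible constant. By (2), it therefore extends to a single-valued holomorphic function on $\mathbb C\setminus\{0,1\}$. On the disc with centre $z$ and radius $\operatorname{dist}(z,\{0,1\})$, formula (2) provides a branch of $F$ with $F$ and $F^{-1}$ bounded independently of $z$. Cauchy's estimate gives
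$$
\|R(z)\|\le \frac{\mathrm{const}}{\operatorname{dist}(z,\{0,1\})}.
$$
Thus $qR$ is a matrix polynomial of degree at most one.

We have $Y^{(k)}=F^{-1}R_kF$, where $R_0=R$ and $R_{k+1}=R_k'+[R_k,R]$. By induction, $q^{k+1}R_k$ is a polynomial of degree at most $k+1$. So each $F(L_\ell Y)F^{-1}$ is an $\mathbb M_n$-valued polynomial of degree at most $(r+1)^2$. These polynomials form a space of dimension $r((r+1)^2+1)=m-1$, which proves (a).

(b) Put $\gamma_j=Z^{-1}A_j$. Continue $F$ downwards through the interval carrying $A_j$ and back upwards through $(0,1)$. By (2), this replaces $F$ by $F\gamma_j$, and hence $Y$ by $\gamma_j^{-1}Y\gamma_j$. For any scalar differential operator $L$ with polynomial coefficients, the space
$$
\mathcal K_L=\{B\in\mathfrak{sl}_N:\ L\operatorname{tr}[BY]=0\}
$$
is therefore invariant under conjugation by $\gamma_1$ and $\gamma_2$. It is either $\{0\}$ or $\mathfrak{sl}_N$. By analyticity it does not depend on the subinterval on which the equation is imposed.

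If all values of $Y$ were multiples of $I$, then $F$ would be a scalar function times a constant matrix. Both $\gamma_j$ would then be scalar, contrary to genericity. Hence $\mathcal K_{\mathrm{id}}=\{0\}$, and the functions $\operatorname{tr}[BY]$, $B\in\mathfrak{sl}_N$, form a space of dimension $N^2-1>r$. A non-zero operator of order at most $r$ cannot annihilate such a space. So $\mathcal K_L=\{0\}$ for every non-trivial linear combination $L$ of $L_1,\ldots,L_m$. Since $\omega=\operatorname{tr}[B\,\cdot\,]$ for some non-zero $B\in\mathfrak{sl}_N$, this proves (b).

(c) Let $\mathcal Y$ be the complex span of the values of $Y$ on the subinterval. All continuations of $Y$ take values in $\mathcal Y$, so $\mathcal Y$ is invariant under both conjugations. It contains a non-scalar matrix $X$. By genericity, one of the traceless matrices $\gamma_j^{-1}X\gamma_j-X$ is non-zero, and hence $\mathcal Y\supseteq\mathfrak{sl}_N$. If equality held, $\operatorname{tr}Y$ would vanish, so that $\det F$ and $\det W$ would be constant. Thus $\mathcal Y=\mathbb M_N$, and (3) gives the claim. ∎

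### 3.3. From differential equations to identities between means

The linear relation in Lemma 11(a) depends on $Z$, which will be the unknown in an equation. The following lemma shows that a relation with constant coefficients survives solving for $Z$.

**Lemma 12.** *Let $O\subseteq\mathbb R^r$ and $U\subseteq\mathbb R^k$ be open, let $e_0,\ldots,e_k:O\to\mathbb R^r$ be smooth, and put $E_\theta=e_0+\sum_{a=1}^k\theta_ae_a$. Let $\theta\mapsto z_\theta$ be a smooth map $U\to O$ such that $E_\theta(z_\theta)=0$ and $E'_\theta(z_\theta)$ is invertible. Suppose that a polynomial $p$ satisfies*
$$
p\big(\xi(e_1(z)),\ldots,\xi(e_k(z))\big)=0 \tag{4}
$$
*for all $z\in O$ and all linear functionals $\xi$ on $\mathbb R^r$. Then, for every smooth function $g$ on $O$,*
$$
p(\partial_\theta)^{r+1}\,g(z_\theta)=0 .
$$

*Proof.* The claim is local. Apply the inverse function theorem to $(z,\theta)\mapsto(E_\theta(z),\theta)$, and shrink $O$ and $U$ to relatively compact neighbourhoods. We may then assume that every $E_\theta$ maps $O$ diffeomorphically onto a set containing a fixed ball around $0$, and that $\det E_\theta'$ has constant sign. Let $\beta_\varepsilon$ be a standard mollifier on $\mathbb R^r$. By a change of variables,
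$$
\pm\int_Og(z)\,\beta_\varepsilon(E_\theta(z))\det E_\theta'(z)\,dz\ \longrightarrow\ g(z_\theta)\qquad(\varepsilon\downarrow0) \tag{5}
$$
locally uniformly in $\theta$.

Fix $z$. By (4) and the chain rule, $p(\partial_\theta)$ annihilates $\beta_\varepsilon(E_\theta(z))$. The determinant is a polynomial in $\theta$ of degree at most $r$. For any smooth $h$ we have
$$
p(\partial)^{s+1}(\theta_ah)=\theta_a\,p(\partial)^{s+1}h+(s+1)\,(\partial_ap)(\partial)\,p(\partial)^sh .
$$
So if $p(\partial)^s$ annihilates $h$, then $p(\partial)^{s+1}$ annihilates $\theta_ah$. By induction, $p(\partial)^{r+1}$ annihilates the integrand in (5), and therefore the integral. The equation passes to the limit in the sense of distributions. ∎

For a non-negative $\phi\in C_c^\infty(0,1)$, let $Z_\phi$ be the mean associated by Lemma 8 with the monotone field
$$
\operatorname{Log}_ZA_3+\int_0^1\phi(t)\,V_t(Z;A)\,dt. \tag{6}
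$$

**Proposition 13.** *Let $(\rho,\sigma)$ be a generic experiment of dimension $N>n$, and put $A^\circ=(\rho,\sigma,I)$. The values $Z_\phi(A^\circ)$ cover a non-empty open subset of $\mathbb P_N$. Moreover, there are a jointly real-analytic family of means $Z_\Theta$, indexed by an open subset $U$ of a Euclidean space, and a compactly supported finite signed measure $\nu$ on $U$, such that*

*(i) $\int g(Z_\Theta(A))\,d\nu(\Theta)=0$ for all $A\in\mathbb P_n^3$ and all smooth functions $g$ on $\mathbb P_n$;*

*(ii) $\int\log\langle v,Z_\Theta(A^\circ)v\rangle\,d\nu(\Theta)\ne0$ for some unit vector $v\in\mathbb C^N$.*

*Proof.* Choose $\phi_0\ge0$ in $C_c^\infty(0,1)$, strictly positive on $[1/3,2/3]$, and put $Z^\circ=Z_{\phi_0}(A^\circ)$. When $\phi_0$ is scaled down to zero, $Z^\circ$ tends to $I$. We may thus assume that $((Z^\circ)^{-1}\rho,(Z^\circ)^{-1}\sigma)$ is generic and that $\det Z^\circ>\det\rho$. Let $J$ be the derivative in $Z$ of (6) at $(\phi_0,Z^\circ,A^\circ)$, extended complex-linearly to $\mathbb M_N$.

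For real $\psi\in C_c^\infty(1/3,2/3)$, the function $\phi_0+s\psi$ is non-negative when $|s|$ is small, and
$$
\frac d{ds}Z_{\phi_0+s\psi}(A^\circ)\Big|_{s=0}=-J^{-1}\int\psi(t)V_t(Z^\circ;A^\circ)\,dt. \tag{7}
$$
By Lemma 11(c), these derivatives exhaust $\mathbb H_N$. The inverse function theorem gives the first claim.

Next we define the family. Choose non-zero vectors $v_1,v_2$ with $\langle v_1,Z^\circ v_2\rangle=0$, and set
$$
\omega(X)=-2i\,\big\langle v_1,J^{-1}(Z^\circ X)\,v_2\big\rangle .
$$
This functional is non-zero. It vanishes at $I$, because $J^{-1}Z^\circ$ is a multiple of $Z^\circ$ by Lemma 8. Let $Y$ be the function belonging to $(Z^\circ,\rho,\sigma)$. By Lemma 11(b), the vectors $\big(\int\psi\,\omega(L_\ell Y)\,dt\big)_{\ell=1}^m$, with $\psi$ as above, span $\mathbb C^m$. Hence there are real $\psi_1,\ldots,\psi_m\in C_c^\infty(1/3,2/3)$ with
$$
\det\Big[\int\psi_j\,\omega(L_\ell Y)\,dt\Big]_{j,\ell=1}^m\ne0. \tag{8}
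$$

Write $L_\ell^\dagger$ for the formal adjoint of $L_\ell$. For real $m\times m$ matrices $\Theta$ in a small neighbourhood $U$ of $0$, the function
$$
\phi_\Theta=\phi_0+\sum_{j,\ell}\Theta_{j\ell}\,L_\ell^\dagger\psi_j
$$
is non-negative. Put $Z_\Theta=Z_{\phi_\Theta}$. The field (6) is affine in $\Theta$, and the coefficient of $\Theta_{j\ell}$ is
$$
e_{j\ell}(Z)=\int\psi_j(t)\,L_\ell V_t(Z;A)\,dt .
$$
Consider the differential operator
$$
\Omega=\big(\det[\partial/\partial\Theta_{j\ell}]\big)^{r+1},
$$
which is homogeneous of order $k=m(r+1)$.

Let $A\in\mathbb P_n^3$ and $Z\in\mathbb P_n$. By (3) and Lemma 11(a), the columns of the matrix $[\xi(e_{j\ell}(Z))]$ are linearly dependent for every linear functional $\xi$ on $\mathbb H_n\cong\mathbb R^r$. Lemma 12, with $p=\det$, now yields
$$
\Omega\,g(Z_\Theta(A))=0\qquad\text{on }U \tag{9}
$$
for every smooth $g$.

In dimension $N$, put $h(\Theta)=\langle v',Z_\Theta(A^\circ)v\rangle$ for $v',v\in\mathbb C^N$. When $h(0)\neq0$, the chain rule gives
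$$
h(0)^k\,(\Omega\log h)(0)=(-1)^{k-1}(k-1)!\,\Big(\det\Big[\frac{\partial h}{\partial\Theta_{j\ell}}(0)\Big]\Big)^{r+1}+h(0)\,\Pi, \tag{10}
$$
where $\Pi$ is a polynomial in $h(0)$ and the derivatives of $h$ at $0$. The right-hand side of (10) is a polynomial in the entries of $\overline{v'}$ and $v$. At $(v',v)=(v_1,v_2)$ we have $h(0)=0$, and by (3) and (7) the determinant is the one in (8). This polynomial is therefore non-zero, so it cannot vanish identically on the diagonal $v'=v$. We obtain a unit vector $v$ such that $\Omega\log\langle v,Z_\Theta(A^\circ)v\rangle$ is non-zero at $\Theta=0$.

Choose a non-zero $\beta\ge0$ in $C_c^\infty(U)$ on whose support this last function is non-zero and of constant sign. Put $d\nu=(\Omega\beta)\,d\Theta$. Integration by parts gives (ii), and together with (9) it gives (i). ∎

We can now state the main result of this section.

**Theorem 14.** *Let $(\rho,\sigma)$ be a generic experiment of dimension $N>n$. There are means $M_+$ and $M_-$ which coincide in all dimensions at most $n$ and satisfy*
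$$
\operatorname{tr}[\rho\log M_+(\rho,\sigma,I)]\ne\operatorname{tr}[\rho\log M_-(\rho,\sigma,I)]. \tag{11}
$$

*Proof.* We keep the notation of Proposition 13. We first show that the real-analytic function
$$
H(B)=\int\log\big(B^{-1/2}Z_\Theta(A^\circ)B^{-1/2}\big)\,d\nu(\Theta),\qquad B\in\mathbb P_N,
$$
is not identically zero. Take $v$ from (ii), and let $B^{-1/2}=vv^*+\delta(I-vv^*)$ with $\delta\downarrow0$. The spectral measure of $B^{-1/2}Z_\Theta(A^\circ)B^{-1/2}$ in the vector $v$ has mean $\langle v,Z_\Theta(A^\circ)v\rangle$ and variance $O(\delta^2)$. On its support the logarithm is $O(\log(1/\delta))$. These bounds are uniform for $\Theta\in\operatorname{supp}\nu$. By Chebyshev's inequality, the mass at distance more than $\delta^{1/2}$ from the mean is $O(\delta)$. Hence $\langle v,H(B)v\rangle$ tends to the non-zero integral in (ii).

By analyticity, $H$ does not vanish identically on the open set given by Proposition 13. So there is a mean $C$ with $H(C(A^\circ))\ne0$. Write $\nu=\nu_+-\nu_-$ for the Jordan decomposition. For $\varepsilon>0$, let $M_\pm$ be the means associated with the monotone fields
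$$
\operatorname{Log}_ZC(A)+\varepsilon\int\operatorname{Log}_ZZ_\Theta(A)\,d\nu_\pm(\Theta).
$$
By (i), the two fields are identical in dimension $n$. Thus $M_+=M_-$ in dimension $n$, and by (M1) also in lower dimensions. If $M_+(A^\circ)=M_-(A^\circ)$, then subtracting the two equations shows that $H$ vanishes at this common value. This is impossible for small $\varepsilon$, since $M_\pm(A^\circ)\to C(A^\circ)$ as $\varepsilon\downarrow0$. Fix such an $\varepsilon$, so that the matrices $B_\pm=M_\pm(A^\circ)$ differ.

It remains to arrange (11). Put $f(Z)=\operatorname{tr}[\rho\log Z]$. We may replace $M_\pm$ by $Z_\phi\#_sM_\pm$ for any $\phi\ge0$ and $s\in[0,1]$, as these means still agree in dimensions at most $n$. Suppose that no such choice satisfies (11). By Proposition 13 and analyticity,
$$
f(B\#_sB_+)=f(B\#_sB_-)\qquad\text{for all }B\in\mathbb P_N,\ s\in\mathbb R .
$$
Now $B\#_2B_\pm=B_\pm B^{-1}B_\pm$. With $T=B_+B_-^{-1}$ we thus have $f(TZT^*)=f(Z)$ for all $Z\in\mathbb P_N$.

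Take $Z=I+\lambda ww^*$ for a vector $w\ne0$. By operator monotonicity of the logarithm, $f(TZT^*)=f(I+\lambda Tww^*T^*)+O(1)$ as $\lambda\to\infty$. Dividing by $\log\lambda$ and passing to the limit gives
$$
\langle w,T^*\rho Tw\rangle\,\langle w,w\rangle=\langle w,\rho w\rangle\,\langle w,T^*Tw\rangle .
$$
This is an identity of polynomials in $\bar w$ and $w$. Since $N\geq2$, the polynomial $\langle w,w\rangle$ is irreducible, so either $\rho$ or $T^*T$ is scalar. Genericity excludes the first possibility. Then $T$ is a multiple of a unitary. Its eigenvalues are positive, so $T=\mu I$ with $\mu>0$. Finally, $f(\mu^2Z)=f(Z)+2\log\mu$ forces $\mu=1$, which contradicts $B_+\ne B_-$. ∎

## 4. Consequences for quantum relative entropies

### 4.1. Elements of the test spectrum built from means

Fix $\alpha\in(0,\infty)$. For a mean $M$ with weights $w$, we abbreviate $M(\rho,\sigma,I)$ to $M$. We define Hermitian matrix functions of $(\rho,\sigma)$ as follows. If $\alpha\le1$, let
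$$
K_0=\log\rho-\log\sigma,\qquad K_M=w_1\log\rho+w_2\log\sigma-\log M .
$$
If $\alpha>1$, let
$$
K_0=\log(\rho^{1/2}\sigma^{-1}\rho^{1/2}),\qquad K_M=\log(\rho^{1/2}M^{-1}\rho^{1/2})-w_2K_0-w_3\log\rho .
$$
For a matrix function $K$, put
$$
D^K=\frac1{\alpha-1}\log\operatorname{tr}\exp\big(\log\rho+(\alpha-1)K\big)\quad(\alpha\ne1),\qquad
D^K=\frac{\operatorname{tr}[\rho K]}{\operatorname{tr}\rho}\quad(\alpha=1).
$$

The next proof adapts Ando's tensor product argument [2] and the variational arguments of Carlen–Lieb [5], Frank–Lieb [8] and Tropp [19].

**Proposition 15.** *Let $M_1,M_2,\ldots$ be means, and let $\varepsilon_j\ge0$ satisfy $\sum_j\varepsilon_j\le\min\{\alpha,1/\alpha\}$. Then $K=K_0+\sum_j\varepsilon_jK_{M_j}$ converges at every pair, and $D^K\in\hat{\mathfrak D}_\alpha$.*

*Proof.* If $\rho$, $\sigma$ and $I$ lie between $\lambda^{-1}I$ and $\lambda I$, so does every mean of them. Hence, at a fixed pair, $\|K_M\|$ is bounded independently of $M$, and the series converges. The conditions of Definition 1 pass to pointwise limits, so we may assume that the sum is finite.

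The function $K$ is unitarily covariant and preserves direct sums. It equals $\log(a/b)$ in dimension one, and $K(x\otimes y)=K(x)\otimes I+I\otimes K(y)$. This gives all the conditions of Definition 1 except monotonicity. We prove monotonicity through convexity.

For any mean $M$ we have
$$
M(\rho\otimes I,\sigma\otimes I,I\otimes\tau^{\mathsf T})=M(\rho,\sigma,I)\otimes(\tau^{\mathsf T})^{w_3}.
$$
Since means are jointly concave, the function
$$
(\rho,\sigma,\tau)\mapsto\operatorname{tr}[B^*MB\,\tau^{w_3}] \tag{12}
$$
is jointly concave on $\mathbb P_N^3$ for every $B\in\mathbb M_N$. Apply this with $B=I$ to the mean $A_3\#_sM$, and differentiate at $s=0$, where (12) is linear. We find that
$$
(\rho,\sigma,\tau)\mapsto\operatorname{tr}\big[\tau\big((1-w_3)\log\tau-\log M\big)\big] \tag{13}
$$
is jointly convex.

*The case $\alpha=1$.* The function $\operatorname{tr}[\rho K]$ is a non-negative combination of the functions (13), at $\tau=\rho$, for the means $A_2,M_1,M_2,\ldots$. It is therefore jointly convex.

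*The case $\alpha<1$.* Put $X=\log\rho+(\alpha-1)K$. The bound on $\sum_j\varepsilon_j$ allows us to write
$$
X=\sum_Ma_M\log M,\qquad a_M\ge0,\qquad\sum_Ma_M(1-w_3(M))=1,
$$
where $M$ runs over $A_1,A_2,M_1,M_2,\ldots$. In the formula
$$
\operatorname{tr}e^X=\max_{\tau>0}\operatorname{tr}[\tau-\tau\log\tau+\tau X],
$$
the objective is jointly concave in $(\rho,\sigma,\tau)$ by (13). Hence $\operatorname{tr}e^X$ is jointly concave in $(\rho,\sigma)$.

*The case $\alpha>1$.* First let $M$ be any mean whose third weight $w$ lies in $(0,1)$. Young's trace inequality and its equality case give
$$
(1-w)\operatorname{tr}\big[(B^*MB)^{1/(1-w)}\big]=\max_{\tau>0}\big\{\operatorname{tr}[B^*MB\tau^w]-w\operatorname{tr}\tau\big\},
$$
$$
w\operatorname{tr}\big[(\rho^{1/2}M^{-1}\rho^{1/2})^{1/w}\big]=\max_B\Big\{\operatorname{tr}[B^*\rho B]-(1-w)\operatorname{tr}\big[(B^*MB)^{1/(1-w)}\big]\Big\},
$$
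where $B$ is invertible. For the second formula, apply the inequality to $M^{-1/2}\rho M^{-1/2}$ and $M^{1/2}BB^*M^{1/2}$. By (12), the first expression is jointly concave in $(\rho,\sigma)$. The second is then jointly convex.

The bound on $\sum_j\varepsilon_j$ now allows us to write $X=\log\rho+(\alpha-1)K$ as
$$
X=\sum_Ma_M\log(\rho^{1/2}M^{-1}\rho^{1/2}),\qquad a_M\ge0,\qquad\sum_Ma_Mw_3(M)=1,
$$
where $M$ runs over $A_2,A_3,M_1,M_2,\ldots$. For $s>0$, let $G_s$ be the mean associated with the field
$$
\operatorname{Log}_ZA_1+s\sum_Ma_M\operatorname{Log}_ZM(A).
$$
Its third weight is $w(s)=s/(1+s\sum_Ma_M)$. The derivative of $Z\mapsto\operatorname{Log}_Z\rho$ at $Z=\rho$ is $-\mathrm{id}$, so
$$
G_s(\rho,\sigma,I)=\rho^{1/2}\big(I-sX+O(s^2)\big)\rho^{1/2}.
$$
Thus $\operatorname{tr}e^X=\lim_{s\downarrow0}\operatorname{tr}[(\rho^{1/2}G_s^{-1}\rho^{1/2})^{1/w(s)}]$ is jointly convex.

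Monotonicity follows in all three cases by the standard argument. The trace function is unitarily invariant, and it is unchanged when both arguments are tensored with the same full-rank state $\eta$. Averaging over the unitaries of one tensor factor shows that $D^K$ does not increase under partial traces. Every channel is a limit of channels $B\mapsto\operatorname{tr}_2[U(B\otimes\eta)U^*]$ with $U$ unitary and $\eta$ of full rank, and $D^K$ is continuous on positive definite pairs. ∎

### 4.2. The dimension hierarchy

**Theorem 16.** *Let $\alpha\in(0,\infty)$, and choose a generic experiment $x_N$ of each dimension $N\ge2$. There are elements $D_b\in\hat{\mathfrak D}_\alpha$, indexed by the binary sequences $b=(b_2,b_3,\ldots)$, with the following property. If $b$ and $b'$ first differ at the index $N$, then*
$$
D_b=D_{b'}\quad\text{on }Q^2_{\le N-1}\setminus\{0\},\qquad D_b(x_N)\ne D_{b'}(x_N).
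$$
*For $\alpha\ne1$, every $D_b/D_\alpha(u)$ is an extreme normalized quantum divergence.*

*Proof.* Apply Theorem 14 to $x_N$ with $n=N-1$, and write $K_N^\pm$ for the resulting functions $K_{M_\pm}$. The two means have the same weights, since they agree in dimension one. Hence $K_N^+-K_N^-$ vanishes in dimensions below $N$ and is non-zero at $x_N$. For $\alpha=1$, (11) also gives $\operatorname{tr}[\rho(K_N^+-K_N^-)]\ne0$ at $x_N$.

We take $D_b=D^{K_b}$, where
$$
K_b=K_0+\sum_{N\ge2}\varepsilon_N\big((1-b_Ns_N)K_N^-+b_Ns_NK_N^+\big). \tag{14}
$$
The numbers $s_N\in(0,1]$ and $0<\varepsilon_N\le2^{-N}\min\{\alpha,1/\alpha\}$ will be chosen below. For any choice, Proposition 15 gives $D_b\in\hat{\mathfrak D}_\alpha$. If $b$ and $b'$ first differ at $N$, then $K_b=K_{b'}$ in dimensions below $N$. The two homomorphisms or derivations then agree on the generators of $Q^2_{\le N-1}$, and therefore on all of it.

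Let $D_b^{[N]}$ be the divergence obtained by truncating (14) after the term $N$. It depends only on $b_2,\ldots,b_N$. We choose $\varepsilon_N$, $s_N$ and $\delta_N>0$ recursively so that
$$
\big|D_b^{[N]}(x_k)-D_{b'}^{[N]}(x_k)\big|>\delta_k\qquad\text{whenever $b,b'$ first differ at }k\le N. \tag{15}
$$
At step $N$, first take $\varepsilon_N$ so small that the finitely many strict inequalities with $k<N$ persist for every $s_N\in[0,1]$.

Next fix $b_2,\ldots,b_{N-1}$, and consider the trace defining $D_b^{[N]}(x_N)$ as a function of $s=b_Ns_N$. For $\alpha=1$ it is affine and non-constant. For $\alpha\ne1$ it has the form $\operatorname{tr}e^{X+sH}$ with $X,H$ Hermitian and $H\ne0$. This function is strictly convex, since its second derivative is
$$
\int_0^1\operatorname{tr}\big[e^{t(X+sH)}He^{(1-t)(X+sH)}H\big]\,dt>0 .
$$
In either case, at most one $s\in(0,1]$ gives the same value as $s=0$. Choose $s_N$ outside the finite set of exceptions arising from all choices of $b_2,\ldots,b_{N-1}$. Then (15) holds for $k=N$ with some $\delta_N>0$.

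Letting $N\to\infty$ in (15) proves the required inequalities. Extremality for $\alpha\ne1$ is [11, Theorem 14]. ∎

In particular, for every $n$, the restriction of the test spectrum to $Q^2_{\le n}$ has fibres of the cardinality of the continuum. At a fixed order $\alpha\neq1$, the representing measure is unique when all dimensions are available [17, Theorem 2.4]. On $Q^2_{\le n}$ it is not unique even among point masses.

The theorem also gives a lower bound for exact conversions. We write tensor products of experiments as ordinary products, and recall that $u$ is a fixed classical experiment with distinct states.

**Corollary 17.** *Let $x$ be a generic experiment of dimension $N$. There is $\delta>0$, depending only on $x$ and $u$, with the following property. Let $y,z$ be experiments in $Q^2_{\le N-1}$, let $c,c'$ be arbitrary experiments, and let $m,k,\ell\ge0$ be integers such that*
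$$
x^mz\,u^kc\succeq y\,c\qquad\text{and}\qquad y\,u^\ell c'\succeq x^mz\,c' .
$$
*Then $k+\ell\ge\delta m$.*

*Proof.* Theorem 16 provides divergences $D,D'$ which agree on $Q^2_{\le N-1}$ and satisfy $D(x)<D'(x)$. They agree in particular on $y$, $z$ and $u$. Apply $D$ to the first conversion and $D'$ to the second:
$$
mD(x)+D(z)+kD(u)\ge D(y),\qquad D(y)+\ell D(u)\ge mD'(x)+D(z).
$$
Adding these inequalities gives the claim with $\delta=(D'(x)-D(x))/D(u)$. ∎

There is no restriction on the sizes of $y$, $z$ and the catalysts. The linear order is optimal: some power of $u$ majorizes $x$, so trivial $y$ and $z$ allow $k=0$ and $\ell=O(m)$.

**Remark 18.** For $\alpha>1$, two of our divergences that agree in low dimensions can be arbitrarily far apart in high dimensions. Let their homomorphisms satisfy $1\le\Phi(x)<\lambda<\Phi'(x)$, and consider the experiments
$$
y_m=\big((1-\lambda^{-m})(1,1)\big)\oplus\lambda^{-m}x^m .
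$$
Then $\Phi(y_m)=1-\lambda^{-m}+(\Phi(x)/\lambda)^m$, and likewise for $\Phi'$. Hence $D(y_m)\to0$ while $D'(y_m)\to\infty$.

**Remark 19.** Evaluating on the first two states transfers Theorem 16 to the test spectrum of $Q^d$ for every $d\ge2$. For $d\ge4$ the tropical part of the spectrum is affected as well. With the means of Theorem 14, put
$$
\Phi_\pm(\rho^{(1)},\ldots,\rho^{(d)})=\min\big\{\lambda:\ \rho^{(4)}\le\lambda M_\pm(\rho^{(1)},\rho^{(2)},\rho^{(3)})\big\}.
$$
By (M1) and (M2), these functions are monotone and multiplicative, and they turn direct sums into maxima. They agree in dimensions at most $n$. Label the means so that $M_+(A^\circ)\not\le M_-(A^\circ)$. At a tuple beginning with $(\rho,\sigma,I,M_+(A^\circ))$ we then have $\Phi_+=1<\Phi_-$. Normalizing the traces multiplies both values by the same factor.

## 5. Conclusions

The quantum test spectrum cannot be identified from experiments of bounded dimension. At every positive finite order, each increase of the dimension separates elements that were indistinguishable before, and every generic experiment of the new dimension separates some two of them. Equivalence up to a given dimension therefore does not preserve the independence of extreme divergences established in [11]. Since real experiments can be used, the phenomenon does not come from the transposition symmetry that accounts for the qubit case.

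Three points remain open. The proof gives no explicit value for the constant $\delta$ in Corollary 17. At order one we obtain monotone derivations, but we do not show that they can be chosen extreme. Finally, the divergences of Theorem 16 are built for the purpose. It is still possible that particular divergences, such as the $\alpha$-$z$ relative entropies, are singled out among all divergences by their values in a fixed dimension.
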